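# Tight Regret Exponents for Model-Free Learning Against an Informed Opponent in Episodic Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model-free learners match the worst-case regret of model-based learners in episodic Markov decision processes, up to logarithmic factors. This paper determines how much they lose against an opponent who knows the game. We consider tabular zero-sum stochastic games with observed actions, $H$ steps per episode, $d$ state-action triples and total reward at most one per episode. Regret is measured in expectation against the value of the game over $K$ episodes, with $d\ge CH^4$ and $K\ge d^3$. The minimax regret is $\tilde\Theta(H^{1/4}\sqrt{dK})$ for every memory size between $Cd\log^2(dK)$ and $cd^2/H^5$ bits, where $c,C$ are absolute constants. With enough memory to store the model, it is $\tilde\Theta(\sqrt{dK})$. The lower bound allows unlimited computation and needs only an opponent who changes policy at most $\sqrt H$ times. The upper bound is attained by a new post-decision state algorithm. When part of the dynamics is known, its guarantee holds with $d$ equal to the number of post-decision states.**

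***Index Terms*—Information asymmetry, memory lower bounds, model-free learning, post-decision state, regret, stochastic game.**

## I. Introduction

A defender and an attacker who meet repeatedly in an unknown environment are commonly modeled as players of a zero-sum stochastic game (SG). They usually learn by model-free methods such as minimax-Q [2], which keep a few numbers per state-action pair and discard the transitions they have seen. This is attractive on devices with little storage, but the opponent may be able to take advantage of what has been discarded.

He, Dai, and Ning [1] showed how a player can use its private knowledge of the dynamics through post-decision state (PDS) learning. In their simulations, the resulting gain over a minimax-Q attacker appears in the learning phase and then fades. They argued that the gain returns when changes in the environment force the players to learn again. They also set model-learning attackers aside because of their cost, and asked how information asymmetry might be increased. These remarks lead to one question. In a game that never changes, how much can an informed player gain from the fact that its opponent is model-free?

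Existing theory suggests that the gain should be negligible. Model-free algorithms attain the optimal leading term of the regret in Markov decision processes (MDPs) [5]. In self-play they match the best model-based sample complexity [6].

In this work, we show that an informed opponent changes the answer. By disclosing its stronger moves gradually, it can make every model-free learner repeat its learning phase on the order of $\sqrt H$ times. A suitable algorithm prevents anything worse. As is standard, model-free refers to the amount of memory [3], [4]. The contributions are as follows, in the setting of the abstract.

1) For $d\ge CH^4$ and $K\ge d^3$, every learner with at most $cd^2/H^5$ bits has regret $\Omega(H^{1/4}\sqrt{dK})$ in some game. The loss is in the coefficient of $\sqrt K$, so it is not an effect of small samples.
2) A new algorithm, snapshot-PDS, uses $\tilde O(d)$ bits and has regret $\tilde O(H^{1/4}\sqrt{dK}+d^2)$ against every opponent. Here $d$ counts only post-decision states. A model-based learner attains $\tilde O(\sqrt{dK})$, so both minimax rates are determined up to logarithmic factors.
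3) With $S$ states per step, $A$ and $B$ actions, and rewards in $[0,1]$ at each step, the model-free regret becomes $\tilde O(H^{7/4}\sqrt{SABK})$ for large $K$. The best earlier model-free bound that we know is $\tilde O(H^{5/2}\sqrt{SABK})$ [7]. For $B=2$ and $\log S\lesssim H\lesssim S^{1/3}$, the exponent $7/4$ cannot be improved, whereas model learning attains $3/2$.

Section II sets up the problem. Section III gives the algorithms, and Section IV gives the opponent's construction and the main theorem. Section V discusses related works, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation and Background

### A. Problem Formulation

We use an episodic version of the PDS model of [1]. The *learner* maximizes and the *opponent* minimizes. The finite state space consists of layers $\mathcal S_1,\dots,\mathcal S_H$ and a terminal state. Every episode starts at a fixed $s_1\in\mathcal S_1$.

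At $s\in\mathcal S_h$, the players simultaneously choose actions $a$ and $o$ from finite sets that may depend on $s$. The learner receives $r(s,a,o)\ge0$. A PDS $x\in\mathcal X_h$ is drawn from $p^k(\cdot|s,a,o)$, and the next state is drawn from $p^u(\cdot|x)$. The rewards along any play from any state sum to at most one. The sets $\mathcal X_h$ are disjoint, and
$$d=\sum_{h=1}^H|\mathcal X_h|\ge H .$$
The game is *tabular* if $x=(s,a,o)$. The learner then has no knowledge of the dynamics, and $d$ is the number of state-action triples.

The learner is given the number of episodes $K\ge2$ and everything about the game except $p^u$. We call this the *known part*. It observes the states, the PDSs and both actions. The opponent knows the game and the learner's algorithm, and may use the whole past. It does not see the learner's current action or private randomness.

Let $V_*$ be the minimax value function. The regret is
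$$R=KV_*(s_1)-\mathbb E[\text{total reward in }K\text{ episodes}].\tag{1}$$
Because the game is zero-sum, $R$ is also the opponent's gain over the value.

*Definition 1:* An *$M$-bit learner* carries only a string $w\in\{0,1\}^M$ from one episode to the next. Its actions and its next string may be arbitrary functions of $w$, the episode number, the play so far in the current episode, the known part, and a private random seed.

Neither computation nor the storage of the seed and the known part is charged. A quality function has $d$ entries, while an empirical model of a tabular game can have order $d^2$ entries.

Throughout, $\iota=5\ln(2dK)$ and $\ell=\lceil\log_2K\rceil$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a tilde hides powers of $\iota$. We write $[n]=\{1,\dots,n\}$. The mean and standard deviation of $f$ under $p^u(\cdot|x)$ are denoted by $P_xf$ and $\sigma_x(f)$.

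### B. Conventional MARL

As in minimax-PDS [1], a table $U:\bigcup_h\mathcal X_h\to[0,1]$ of post-decision values determines a matrix game at each state:
$$Q_U(s)=\Big[r(s,a,o)+\sum_xp^k(x|s,a,o)U(x)\Big]_{a,o}.\tag{2}$$
Let $\operatorname{val}Q_U(s)$ be its value and $\pi_U(s)$ a maximin strategy. If $U(x)=P_xV_*$ for all $x$, then $\operatorname{val}Q_U=V_*$. In the tabular case, (2) is the usual representation of minimax-Q.

For a function $f$ with values in $[0,b]$, let $\hat Pf$ and $\hat\sigma(f)$ be its empirical mean and standard deviation on $n$ samples, both normalized by $n$. We use the confidence width
$$W(f,b)=\hat\sigma(f)\sqrt{2\iota/n}+3b\iota/n .\tag{3}$$

### C. Limitation of Conventional MARL

A model-free learner stores an estimate of $P_xV$ for its current value function $V$. When $V$ changes, it cannot evaluate the new function on the old samples. In an MDP this does little harm, because the values at frequently visited states soon become accurate and can serve as a fixed reference [5]. An opponent, however, can withhold a damaging action for as long as it likes. The value of a frequently visited state may then drop at any time.

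## III. PDS Learning with Limited Memory

### A. Snapshot-PDS

The algorithm keeps a decreasing sequence of optimistic tables $U^k$, for $k=0,\dots,K$. Their entries are multiples of $1/K$. Let $\lceil y\rceil_K=\lceil Ky\rceil/K$ and
$$V^k(s)=\min\{1,\lceil\operatorname{val}Q_{U^k}(s)\rceil_K\},$$
with value zero at the terminal state.

For a *scale* $m\in\{0,\dots,\ell\}$, divide the episodes into consecutive blocks of length $2^m$. The block containing $k$ starts at $k[m]=2^m\lfloor k/2^m\rfloor$. The algorithm retains only the snapshots $U^{k[m]}$. For $m<\ell$, put
$$\Delta_m=V^{k[m+1]}-V^{k[m]},\qquad b_m=\|U^{k[m+1]}-U^{k[m]}\|_\infty .$$
The map from $U^k$ to $V^k$ is monotone, and adding a multiple $b$ of $1/K$ to $U^k$ raises $V^k$ by at most $b$. Hence $0\le\Delta_m\le b_m$. For every $l\le\ell$,
$$V^k=V^{k[l]}-\sum_{m<l}\Delta_m .\tag{4}$$

The functions $V^{k[m]}$ and $\Delta_m$ stay fixed during a block of scale $m$, so running sums suffice to estimate their means. Suppose that $x$ is visited in episode $k$. Use the $n_m\ge1$ next states observed after $x$ in episodes $k[m],\dots,k$ to form
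$$\overline V_m=\hat PV^{k[m]}+W(V^{k[m]},1),\qquad \underline\Delta_m=\big(\hat P\Delta_m-W(\Delta_m,b_m)\big)_+ .$$
The update selects the best of the decompositions (4):
$$U^{k+1}(x)=\min\Big\{U^k(x),\ \Big\lceil\min_{0\le l\le\ell}\Big(\overline V_l-\sum_{m<l}\underline\Delta_m\Big)_+\Big\rceil_K\Big\}.\tag{5}$$

**Algorithm 1: Snapshot-PDS.**

Initialization: $U^0\equiv1$. For $k=0,\dots,K-1$:

1) For each scale $m$ with $2^m\mid k$, store $U^k$ as its snapshot and clear its accumulators.
2) Play $\pi_{U^k}$ for one episode.
3) For each observed transition from $x$ to $s'$ and each scale $m$, increment $n_m(x)$. Add $V^{k[m]}(s')$, $\Delta_m(s')$ (if $m<\ell$), and their squares to the accumulators of $(x,m)$.
4) Apply (5) at the visited PDSs and leave the other entries unchanged.

*Proposition 1:* Snapshot-PDS is an $O(d\iota^2)$-bit learner. In every game and against every opponent,
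$$R\le C\min\big\{\iota^2H^{1/4}\sqrt{dK}+\iota^3d^2,\ \ \iota^2\sqrt{HdK}\big\}.$$

*Proof:* See Appendix B. ■

The exponent has a simple source. Suppose that $V^k$ has standard deviation about $\sigma$ after $x$. Old estimates stay useful until $P_xV^k$ has fallen by about $\sigma$, which can happen only $1/\sigma$ times. Over $n$ visits, the accumulated error is therefore about $\sigma\sqrt{n/\sigma}=\sqrt{n\sigma}$. The variances in an episode sum to $O(1)$, so the standard deviations sum to $O(\sqrt H)$.

The bound does not depend on the numbers of states and actions. In an episodic version of the anti-jamming game for energy harvesting in [1], for example, $d$ is $H$ times the number of battery-channel pairs. The available transmit and jamming powers do not enter.

### B. A Model-Learning Benchmark

For comparison, we adapt the monotone bonus and the doubling scheme of [10], [11] to games. Let $n_x$ be the largest power of two not exceeding the number of past visits to $x$, and let $n_x=0$ before the first visit. Let $\hat P_x$ and $\hat\sigma_x$ refer to the first $n_x$ samples of $x$. Before each episode, compute backward in $h$
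$$U(x)=\min\Big\{1,\ \hat P_xV+\max\big\{3\hat\sigma_x(V)\sqrt{\iota/n_x},\ 9\iota/n_x\big\}\Big\},\qquad V(s)=\min\{1,\operatorname{val}Q_U(s)\},\tag{6}$$
with $U(x)=1$ if $n_x=0$. Then play $\pi_U$.

*Proposition 2:* This learner has $R\le C\sqrt{dK\iota^3}$ in every game and against every opponent. In a tabular game it uses $O(d^2\iota)$ bits.

*Proof:* See Appendix C. ■

## IV. Exploiting a Model-Free Learner

### A. The Game

Fix integers $1\le J\le L$, $N$ and $D$, and a small bias $\eta>0$. Put $T=L^2$ and $Z=7L$. An episode consists of $T$ rounds that move a *height* $z\in\{0,\dots,Z\}$. The only reward is the final height divided by $Z$.

For each $t\in[T]$ and $u\in[9L]$ there is a *cohort* $(t,u)$ of $2J$ *groups*. Each group has a hub state, at which the learner has $N$ actions called *arms*. It also has $2D$ relay states, labeled $(q,y)\in[D]\times\{\pm1\}$.

Independently for each cohort, draw the following hidden parameters:

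- independent uniform vectors $\theta_1,\dots,\theta_J\in\{\pm1\}^D$;
- a uniformly random sequence of distinct groups $g_1,\dots,g_J$;
- a uniformly random *marked arm* $a_j$ in each group $g_j$.

Define the *expiry* of a group by $\operatorname{ex}(g_j)=j$, and by $\operatorname{ex}(g)=J$ for the other groups.

At the initial state the opponent chooses $j\in[J]$. The height $z$ is drawn uniformly from $\{3L+1,\dots,4L\}$, and play moves to the gate state $(1,z,j)$. Each round has three steps.

1) At gate $(t,z,j)$, where $0<z<Z$, the learner chooses a group $g$ of cohort $(t,z+2j)$. If $\operatorname{ex}(g)\ge j$, play moves to the hub of $g$. Otherwise the height becomes $0$.
2) At the hub, the learner pulls an arm. An unmarked arm leads to a uniform relay of the group. The marked arm $a_i$ leads to relay $(q,y)$ with probability $(1+\eta y\theta_i(q))/(2D)$.
3) At relay $(q,y)$ of group $g$ in cohort $(t,u)$, the opponent chooses $j'\in[J]$. With $i=\min\{j',\operatorname{ex}(g)\}$, the new height is
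$$z'=u-2i+y\theta_i(q),\tag{7}$$
truncated to $[0,Z]$. Play moves to gate $(t+1,z',j')$.

Once the height is $0$ or $Z$, it is kept by states with a single action. After round $T$, one last step pays the reward. The game is tabular and turn-based, and its horizon is $3T+2$. The hidden parameters affect only $p^u$.

The opponent's actions are numbered from the mildest to the harshest. It divides the episodes into $J$ consecutive *phases*, each of length at most $2K/J$, and always plays $j$ in phase $j$. This schedule may be announced. What the learner does not know is the effect of the actions that have not yet been played.

In phase $j$, the height moves by $y\theta_j(q)$, so only $a_j$ gives a significant upward drift. The vector $\theta_j$ is disclosed only in that phase. A learner that kept its earlier samples could then test them against $\theta_j$. A model-free learner had to compress them before it knew which test would matter.

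The expiry rule keeps each phase costly relative to the true value. It prevents the opponent from ever lowering the outcome of $a_j$ below its level in phase $j$. All groups that have not expired still behave alike.

### B. The Gain of the Informed Player

*Proposition 3:* There are absolute constants $c,C>0$ with the following property. Let $H\ge5$, $d\ge CH^4$, $K\ge d^3$ and $M\le cd^2/H^5$, and let $J\le\sqrt H$ be a positive integer. There is a family of turn-based tabular games with horizon $H$, at most $d$ triples and a common known part. There is also a fixed sequence of pure Markov policies for the opponent, with at most $J-1$ changes. Against this sequence, every $M$-bit learner has
$$R\ge c\sqrt{JdK}$$
in some game of the family.

*Proof:* See Appendix D. ■

The bound has the order of $J$ separate learning phases, each costing $\sqrt{dK/J}$.

### C. The Minimax Regret

Let $\mathcal R(H,d,K,M)$ be the infimum, over $M$-bit learners, of the largest regret over all opponents and all tabular games with horizon $H$ and at most $d$ triples.

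**Theorem 1:** There are absolute constants $c,C>0$ such that, for $H\ge5$, $d\ge CH^4$ and $K\ge d^3$,
$$\mathcal R(H,d,K,M)=\begin{cases}\tilde\Theta\big(H^{1/4}\sqrt{dK}\big),&Cd\iota^2\le M\le cd^2/H^5,\\[3pt] \tilde\Theta\big(\sqrt{dK}\big),&M\ge Cd^2\iota .\end{cases}$$
The lower bounds have no logarithmic loss.

The first range is nonempty once $d$ exceeds a constant multiple of $H^5\iota^2$. Throughout that range, additional memory improves the regret by at most logarithmic factors.

The next statement translates the result into the usual normalization.

*Corollary 1:* Consider tabular games with $H$ steps, at most $S$ states per step, $A$ learner actions, $B$ opponent actions, and rewards in $[0,1]$ at each step.

1) Snapshot-PDS uses $\tilde O(HSAB)$ bits and has regret $\tilde O\big(H^{7/4}\sqrt{SABK}+H^3(SAB)^2\big)$. The model-learning benchmark has regret $\tilde O\big(H^{3/2}\sqrt{SABK}\big)$.
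2) Let $A\ge2$, $B=2$, $S\ge CH^3$, $H\ge C\log(2S)$ and $K\ge AS^3$. Every learner with at most $cS^2A/H^3$ bits has regret at least $cH^{7/4}\sqrt{SAK}/(\log S)^{3/4}$ in some such game against some opponent.

*Proof of Theorem 1 and Corollary 1:* See Appendix E. ■

## V. Related Works

PDS learning was developed for single agents (see [13]) and extended to security games in [1], where the guarantees are asymptotic. Regret against the value with an arbitrary opponent was studied by Xie et al. [8] and Tian et al. [7]. The Q-OL algorithm of [7] is the closest predecessor of Proposition 1, with a stated bound of $\tilde O(H^{5/2}\sqrt{SABK})$. In that normalization, the second bound of Proposition 1 gives $\tilde O(H^2\sqrt{SABK})$ for every $K$. Liu et al. [14] obtain $\sqrt K$ regret without observing the opponent's actions, using exponentially many candidate value tables.

Whether model-free learning can be as efficient as model-based learning was the question of Jin et al. [4]. It was answered positively for the leading term in episodic MDPs by Zhang, Zhou, and Ji [5], and for the horizon dependence in self-play by Feng et al. [6]. Corollary 1 shows that these results do not extend to an arbitrary opponent. Other published separations restrict how the learner accesses states [15], compare specific algorithms [16], or concern local algorithms that learn from returns [17]. Proposition 3 restricts only the number of stored bits.

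Several tools are borrowed. Estimating a reference value and a correction separately comes from [18], [5]. Summing monotone corrections appears in [19], and dyadic partial sums are familiar from [20]. Proposition 2 follows [10], [11] and is included only to complete the comparison. The lower bound uses Paninski's perturbation of the uniform distribution [21], together with information contraction arguments in the style of [22], [23]. The new elements are the expiring groups, which turn repeated relearning into regret against a fixed value, and the variance-dependent analysis of (5).

## VI. Conclusions and Future Works

In large tabular episodic games, an informed opponent raises the minimax regret of model-free learning by a factor of $H^{1/4}$ over that of model learning, up to logarithms. The game need not change for this to happen. Snapshot-PDS attains the resulting rate and also makes use of known post-decision dynamics.

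The lower bound is a worst-case statement, and we do not claim it for the particular applications in [1]. We have not determined the regret for memory between $cd^2/H^5$ and $Cd^2\iota$, for $K<d^3$, or as a function of $B$ in Corollary 1. The discounted game on a single trajectory also remains open.

## Appendix A: Two Preliminary Lemmas

Call a sample of size $n$ from $p^u(\cdot|x)$ *$t$-good* for a function $f$ with values in $[0,b]$ if
$$|\hat Pf-P_xf|\le\hat\sigma(f)\sqrt{2t/n}+3bt/n\quad\text{and}\quad\hat\sigma(f)\le\sigma_x(f)+b\sqrt{t/n}.$$

*Lemma 1:* For fixed $f$, an i.i.d. sample is $t$-good with probability at least $1-4e^{-t}$.

*Proof:* The first inequality holds with probability at least $1-3e^{-t}$ by [9, Theorem 1]. For the second, $\hat\sigma(f)^2\le\hat P(f-P_xf)^2$. The variable $(f-P_xf)^2$ lies in $[0,b^2]$ and has mean $\sigma^2=\sigma_x(f)^2$ and variance at most $b^2\sigma^2$. By Bernstein's inequality, its empirical mean exceeds $(\sigma+b\sqrt{t/n})^2$ with probability at most $e^{-t}$. ■

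*Lemma 2:* Suppose that the learner plays $\pi_{U^k}$ in episode $k$. Let $U^k$ and $V^k$ be determined before that episode and take values in $[0,1]$. Assume $V^k\le\operatorname{val}Q_{U^k}+1/K$ at nonterminal states and $V^k=0$ at the terminal state. For the PDS $x$ visited at step $h$ of episode $k$, put
$$e_{kh}=(U^k(x)-P_xV^k)_+,\qquad\sigma_{kh}=\sigma_x(V^k),\qquad\mathcal E=H+\mathbb E\sum_{k,h}e_{kh}.$$
Then
$$\mathbb E\sum_{k,h}\sigma_{kh}^2\le4\max\{K,\mathcal E\}.\tag{8}$$
If, with probability at least $1-1/K$, we have $V^k(s_1)\ge V_*(s_1)$ for all $k$, then $R\le\min\{K,\mathcal E\}+1$.

*Proof:* Fix $k$ and condition on the history up to $s_h$. Write $\mathbb E_h$ for the conditional expectation, and let
$$v=\mathbb E_hV^k(s_{h+1}),\qquad\delta_h=\mathbb E_h[r_h+e_{kh}+1/K].$$
Since $\pi_{U^k}(s_h)$ is maximin, $V^k(s_h)\le v+\delta_h$. Summing over $h$ and $k$ shows that the expected total reward is at least $\mathbb E\sum_kV^k(s_1)-\mathcal E$. Together with $R\le K$, this gives the regret bound.

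Both $v$ and $V^k(s_h)$ lie in $[0,1]$, so $V^k(s_h)^2-v^2\le2\delta_h$. By the law of total variance,
$$\mathbb E_h\sigma_{kh}^2\le\mathbb E_hV^k(s_{h+1})^2-v^2\le\mathbb E_hV^k(s_{h+1})^2-V^k(s_h)^2+2\delta_h .$$
Summation gives $\mathbb E\sum\sigma_{kh}^2\le2K+2\mathcal E$. ■

We also use the following implication, for $\alpha,\beta\ge0$ and $0<p<1$:
$$\mathcal E\le\alpha\max\{K,\mathcal E\}^p+\beta\quad\Longrightarrow\quad\min\{K,\mathcal E\}\le\alpha K^p+\beta .\tag{9}$$
When $\mathcal E>K$, it follows on multiplying the hypothesis by $K/\mathcal E$.

## Appendix B: Proof of Proposition 1

There are $O(d\ell)$ snapshot entries and accumulators. Each is a multiple of $K^{-2}$ in $[0,K]$, which gives the memory bound.

*Step 1: Optimism.* Condition on the history at the start of a block. The functions associated with that block are then fixed. The successive next states after $x$, extended by unused draws if necessary, are i.i.d.

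There are fewer than $4K$ blocks, two functions per block, $d$ PDSs and $K$ sample sizes. By Lemma 1, all samples used are $\iota$-good except with probability $32dK^2e^{-\iota}\le1/(KH)$. The exceptional event contributes at most one to $\mathcal E$, and we now work on its complement.

By (4), each candidate in (5) is at least $P_xV^k$. Since $V^k$ decreases in $k$, induction gives $U^k(x)\ge P_xV^k$ for all $k$ and $x$. Backward induction over the layers gives $V^k\ge V_*$, so Lemma 2 applies.

*Step 2: The error at one PDS.* Fix $x$ and drop it from the notation. Let $\mathcal K$ be the set of episodes in which it is visited, and write $\|f\|=(Pf^2)^{1/2}$. For $k\in\mathcal K$, put $\mathrm{err}_k=U^{k+1}(x)-PV^k$. Since $U^k(x)$ decreases,
$$\sum_{k\in\mathcal K}\big(U^k(x)-PV^k\big)\le1+\sum_{k\in\mathcal K}\mathrm{err}_k .\tag{10}$$
For every $l$, goodness and (5) give
$$\mathrm{err}_k\le\frac1K+C\Big(\sigma(V^{k[l]})\sqrt{\frac{\iota}{n_l}}+\frac{\iota}{n_l}\Big)+C\sum_{m<l}\Big(\|\Delta_m\|\sqrt{\frac{\iota}{n_m}}+\frac{b_m\iota}{n_m}\Big).\tag{11}$$

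We use two facts. First, within one block of scale $m$, different visits have different values of $n_m$. Any $n$ of these visits therefore satisfy
$$\sum n_m^{-1/2}\le2\sqrt n,\qquad\sum n_m^{-1}\le\iota .\tag{12}$$
Second, for a block of scale $m$ starting at $i$, the function $\Delta_m$ is either zero or $V^{i-2^m}-V^i$. The intervals $[i-2^m,i]$ for different blocks have disjoint interiors.

Each coordinate of $U^k$ decreases by at most one in total. The second fact thus shows that the numbers $b_m$ sum to at most $d$ over the blocks of scale $m$. By (12), the terms $b_m\iota/n_m$ in (11) total at most $\ell\iota^2d$, however $l$ is chosen at each visit.

*Step 3: Grouping the visits.* Let $\tau_k$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{\sigma(V^k),H^{-1/2}\}$. Put two visits in the same class if they have the same $\tau_k=\tau$ and the same $\lfloor PV^k/\tau\rfloor$. There are at most $2/\tau$ classes for each $\tau$, and hence at most $4\sqrt H$ classes in all.

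Let $\mathcal G$ be a class with first element $k_0$ and last element $k_1$. Then
$$\|V^{k_0}-V^{k_1}\|\le\sigma(V^{k_0})+\sigma(V^{k_1})+|PV^{k_0}-PV^{k_1}|\le3\tau .\tag{13}$$
For $k_0\le i\le k_1$, we have $0\le V^{k_0}-V^i\le V^{k_0}-V^{k_1}$ pointwise. Thus $\sigma(V^i)\le4\tau$.

For $k\in\mathcal G$, apply (11) with the largest $l\le\ell$ such that $k[l]\ge k_0$. All visits in $\mathcal G$ that use a given $l$ lie in one block of scale $l$. This is clear for $l=\ell$. For $l<\ell$, we have $k[l+1]<k_0\le k[l]$, so the block is the second half of the block of scale $l+1$ containing $k_0$. By (12) and Cauchy-Schwarz, the first bracket in (11) sums over $\mathcal G$ to at most
$$8\tau\sqrt{\iota(\ell+1)|\mathcal G|}+(\ell+1)\iota^2 .$$

Now fix $m$, and let $I$ range over the blocks of scale $m$ that contain a visit in $\mathcal G$ with $l>m$. Their difference functions $\Delta_I$ are nonnegative and come from intervals inside $[k_0,k_1]$ with disjoint interiors. Therefore
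$$\sum_I\Delta_I^2\le\Big(\sum_I\Delta_I\Big)^2\le(V^{k_0}-V^{k_1})^2$$
pointwise, and (13) gives $\sum_I\|\Delta_I\|^2\le9\tau^2$. The terms $\|\Delta_m\|\sqrt{\iota/n_m}$ consequently sum to at most
$$\sum_I2\|\Delta_I\|\sqrt{\iota|\mathcal G\cap I|}\le6\tau\sqrt{\iota|\mathcal G|}.$$

There are at most $\iota$ values of $\tau$, so $\sum_{\mathcal G}\tau_{\mathcal G}\le2\iota$. By Cauchy-Schwarz,
$$\sum_{\mathcal G}\tau_{\mathcal G}\sqrt{|\mathcal G|}\le\Big(2\iota\sum_{k\in\mathcal K}\tau_k\Big)^{1/2}.$$
Collecting terms and using $\sqrt H\le d$, we find that (10) is at most
$$C\iota^2\Big(\sum_{k\in\mathcal K}\tau_k\Big)^{1/2}+C\iota^3d .\tag{14}$$

*Step 4: Summing over PDSs.* Let $Y=\max\{K,\mathcal E\}$. At each of the $KH$ visits, $\tau\le2\sigma_{kh}+2H^{-1/2}$. By (8), the expected sum of all the $\tau$'s is at most $6\sqrt{KHY}$. Summing (14) over $x$ and applying Cauchy-Schwarz and Jensen's inequality gives
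$$\mathcal E\le C\iota^2\sqrt d\,(KHY)^{1/4}+C\iota^3d^2 .$$
The first bound now follows from (9) and Lemma 2.

For the second bound, always take $l=\ell$. Since $\underline\Delta_m\ge0$ and $\|\Delta_m\|^2\le P\Delta_m$,
$$P\Delta_m-\underline\Delta_m\le\min\Big\{P\Delta_m,\ C\sqrt{\iota P\Delta_m/n_m}+C\iota/n_m\Big\}\le C\sqrt{\iota P\Delta_m/n_m}.$$
The numbers $P\Delta_m$ sum to at most one over the blocks of scale $m$. By (12), the quantity (10) is at most $C\iota^2(\sqrt{|\mathcal K|}+1)$. Hence $\mathcal E\le C\iota^2(\sqrt{HdK}+d)$. This suffices if $d\le K$. Otherwise $R\le K\le\sqrt{dK}$. ■

## Appendix C: Proof of Proposition 2

Draw in advance an i.i.d. table of next states for each $x$, to be revealed one entry per visit.

The expression $\hat P_xV+\max\{\cdots\}$ in (6) is nondecreasing in each coordinate of $V\in[0,1]^{\mathcal S_{h+1}}$. This is clear where the second term attains the maximum. Elsewhere $\hat\sigma_x(V)>3\sqrt{\iota/n_x}$, and the derivative in $V(s)$ is at least
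$$\hat P_x(s)\big(1-3\sqrt{\iota/n_x}/\hat\sigma_x(V)\big)\ge0 .$$
The maximum in (6) also dominates the width (3) with $b=1$. With probability at least $1-1/K$, all table prefixes of lengths $1,2,\dots,2^\ell$ are $\iota$-good for $V_*$. Backward induction then gives $V\ge V_*$ in every episode, so Lemma 2 applies.

The function $V$ is determined by the tables and the *profile* $(n_x)_x$. A *chain* is a sequence of profiles from the all-zero profile to the all-$2^\ell$ profile, in which each move advances one coordinate along $0,1,2,4,\dots$. A chain has $G=d(\ell+1)$ moves, so there are at most $d^G$ chains. The profiles used in any run lie on one chain.

Fix a chain. Let $\xi_x$ be the least positive integer $t$ such that the prefixes of lengths $1,2,\dots,2^\ell$ of the table of $x$ are $t$-good for every value function on that chain. For $x\in\mathcal X_h$, the restrictions of these functions to $\mathcal S_{h+1}$ depend only on tables of later layers. Conditional on those tables, the $\xi_x$ in layer $h$ are independent, and
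$$\Pr(\xi_x>t)\le\Gamma e^{-t},\qquad\Gamma=4(\ell+1)(G+1).$$
Each therefore has conditional moment $\mathbb Ee^{\xi_x/2}\le5\Gamma$. Integrating one layer at a time, starting with the first, gives $\mathbb E\exp(\frac12\sum_x\xi_x)\le(5\Gamma)^d$. Hence
$$\mathbb E\max_{\text{chains}}\sum_x\xi_x\le2\ln\big(d^G(5\Gamma)^d\big)\le Cd\iota^2 .$$

Choose a chain containing the actual run, and put $t_x=\iota+\xi_x$. At the $i$th visit to $x$, with $i\ge2$, we have $n_x\ge i/2$. Goodness and (6) give
$$e_{kh}\le C\big(\sigma_{kh}\sqrt{t_x/i}+t_x/i\big),$$
which also holds for $i=1$. The sum of $t_x/i$ over all visits has expectation at most $Cd\iota^3$. By Cauchy-Schwarz and (8),
$$\mathcal E\le C\sqrt{d\iota^3\max\{K,\mathcal E\}}+Cd\iota^3 .$$
Now (9), Lemma 2 and $R\le K$ yield $R\le C\sqrt{dK\iota^3}$.

The learner stores the current transition counts and the counts at the last doubling. A tabular game has at most $d+1$ states, so this takes $O(d^2\iota)$ bits. ■

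## Appendix D: Proof of Proposition 3

Mutual information is denoted by $\mathsf I$ and is measured in nats. The first lemma is a strong data processing inequality, proved by the usual tensorization argument.

*Lemma 3:* Let $Y_1,\dots,Y_D$ be independent uniform sign strings, each of length at most $n$, and let $\Sigma_q$ be the sum of the entries of $Y_q$. Given $Y=(Y_q)_q$, let $\theta(1),\dots,\theta(D)$ be independent signs with means $\tanh(\gamma\Sigma_q)$. Let $w$ be conditionally independent of $\theta$ given $Y$. Then $\theta$ is uniform, and
$$\mathsf I(w;\theta)\le2\gamma^2n\,\mathsf I(w;Y).$$

*Proof:* Uniformity follows from symmetry and independence. Put $F_q=(w,Y_1,\dots,Y_{q-1})$. The chain rule and data processing give
$$\mathsf I(w;\theta)\le\sum_q\mathsf I(\theta(q);F_q),\qquad\sum_q\mathsf I(Y_q;F_q)=\mathsf I(w;Y).$$
Let $\phi=\tanh(\gamma\Sigma_q)$. Bounding relative entropy by the $\chi^2$ divergence gives
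$$\mathsf I(\theta(q);F_q)\le\mathbb E\big(\mathbb E[\theta(q)|F_q]\big)^2=\mathbb E\big(\mathbb E[\phi|F_q]\big)^2 .$$
By symmetry, $\mathbb Ee^{\lambda\phi}\le\mathbb E\cosh(\lambda\gamma\Sigma_q)\le e^{\lambda^2\gamma^2n/2}$ for all $\lambda$. The variational formula for relative entropy then gives $(\mathbb E_\nu\phi)^2\le2\gamma^2n\,\mathrm{KL}(\nu\|\mathrm{unif})$ for every law $\nu$ of $Y_q$. Apply this to the conditional law given $F_q$, take expectations, and sum over $q$. ■

*Lemma 4:* Let $\varepsilon=10^{-6}$ and suppose that
$$N\ge1/\varepsilon,\qquad D\ge L^2/\varepsilon,\qquad K\ge L^3ND^2,\qquad M\le\varepsilon ND/8 .\tag{15}$$
In the game of Section IV.A, set
$$\mu=\frac{4K}{JL},\qquad\eta=\varepsilon\sqrt{JN/\mu}.$$
Against the scheduled opponent, every $M$-bit learner has regret at least $(\varepsilon/112)JL^{3/2}\sqrt{NK}$, on average over the hidden parameters.

*Proof:* It suffices to treat each value of the seed, so assume that the learner is deterministic. Conditions (15) imply $\eta T\le1/2$ and $\mu/N\ge D^2$. Let $\bar z$ be the mean initial height.

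*Step 1: The value.* Consider a player who knows the parameters and, from gate $(t,z,j)$, pulls the marked arm $a_j$ of cohort $(t,z+2j)$. The sign $\zeta=y\theta_j(q)$ has conditional mean $\eta$. If the opponent replies with $j'\ge j$, the new height is $z+\zeta$. If $j'<j$, then (7) gives a height of at least $z+1$.

The height can thus be coupled to dominate a walk with i.i.d. $\pm1$ steps of mean $\eta$, stopped at $0$ and $Z$. To be stopped within $T$ steps, the centered walk must move by at least $2L$. By Kolmogorov's inequality, this has probability at most $T/(4L^2)=1/4$. For all hidden parameters, therefore,
$$ZV_*(s_1)\ge\bar z+\tfrac34\eta T .\tag{16}$$

*Step 2: Visits to a gate.* In phase $j$, each round moves the height by $\pm1$ or sends it to $0$. Given the parameters and the past, each of the moves $+1$ and $-1$ has probability at most $(1+\eta)/2$. At most $2^{t-1}$ sequences of heights lead to gate $(t,z,j)$, and each initial height has probability at most $1/L$. An episode thus reaches the gate with conditional probability at most $(1+\eta)^T/L\le2/L$.

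The number $\nu$ of visits to this gate in phase $j$ consequently satisfies
$$\mathbb E\nu\le\mu,\qquad\mathbb E\nu^2\le\mu+\mu^2\le2\mu^2 .\tag{17}$$
This holds for all parameters and any initial memory. It also holds if a marked arm is given uniform outcomes.

*Step 3: What the memory knows about a marked arm.* Fix a gate $(t,z,j)$. Write $a^*=a_j$ and $\theta=\theta_j$ for the parameters of its cohort. Condition on all hidden parameters except $a^*$, its group, and $\theta$. Then $\theta$ is uniform, and $a^*$ is independent of it and uniform on a set $\mathcal C$ of $(J+1)N$ arms.

Every group containing arms of $\mathcal C$ has expiry at least $j$. In a phase $i\le j$, all these groups are open and their relays use $\theta_i$, whichever of them contains $a^*$. This has two consequences:

- Before phase $j$, the pair $(a^*,\theta)$ affects play only through the outcomes of arm $a^*$.
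- During phase $j$, the identity of $a^*$ affects play only through the outcomes of that arm.

Let $w$ be the memory at the start of phase $j$. We claim that the law of $(a^*,\theta,w)$ is within total variation $5\varepsilon$ of a product law $\Pi$ with uniform $a^*$ and $\theta$.

Draw in advance a table of outcomes $(q,y)$ for each arm in $\mathcal C$, for use before phase $j$. By the first consequence, $w$ is a function of these tables and of randomness independent of $(a^*,\theta)$ and the tables. Put $n_0=\lceil\mu/(\varepsilon N)\rceil$, so that
$$n_0\ge D^2/\varepsilon,\qquad n_0\eta^2\le2\varepsilon J .$$
Let $\Xi_a$ consist of the first $n_0$ entries for arm $a$. We compare three laws.

- $\mathbb P_1$ is the true law.
- $\mathbb P_2$ is the same, except that the entries for $a^*$ after the first $n_0$ are uniform.
- Under $\mathbb P_3$, all entries are uniform and independent of $a^*$. The vector $\theta$ is then drawn from its conditional law given $\Xi_{a^*}$ under $\mathbb P_2$.

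The distance between $\mathbb P_2$ and $\mathbb P_3$ equals the distance from uniform of the law of $\Xi_{a^*}$ under $\mathbb P_2$. With $\theta'$ an independent copy of $\theta$, the corresponding $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{\eta^2\langle\theta,\theta'\rangle}{D}\Big)^{n_0}\le\exp\Big(\frac{n_0^2\eta^4}{2D}\Big)\le1+4\varepsilon^2 .$$
The distance is therefore at most $\varepsilon$.

Under $\mathbb P_3$, the play before phase $j$ is independent of $a^*$. In each phase only one gate leads to this cohort, so (17) bounds the expected number of earlier pulls of $a^*$ by $J\mu/|\mathcal C|\le\mu/N$. The probability of more than $n_0$ such pulls is at most $\varepsilon$ under $\mathbb P_3$, and hence at most $2\varepsilon$ under $\mathbb P_2$. Outside that event, $\mathbb P_1$ and $\mathbb P_2$ can be coupled to give the same $(a^*,\theta,w)$. The laws of this triple under $\mathbb P_1$ and $\mathbb P_3$ are thus within $3\varepsilon$.

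Now work under $\mathbb P_3$. Split $\Xi_a$ into its sequence $\Gamma_a$ of labels $q$ and its sequence $Y_a$ of signs $y$. Given $\Xi_{a^*}$, the coordinates of $\theta$ are independent. By Bayes' rule, their means are $\tanh(\gamma\Sigma_q)$, where $\gamma=\operatorname{artanh}\eta$ and $\Sigma_q$ sums the signs with label $q$. Note that $\gamma^2\le2\eta^2$.

Call $\Gamma_a$ *balanced* if every label occurs at most $2n_0/D$ times. By Chebyshev's inequality and a union bound, this fails with probability at most $D^2/n_0\le\varepsilon$. Conditional on $a^*=a$ and a balanced value of $\Gamma_a$, Lemma 3 applies with coefficient
$$2\gamma^2\cdot\frac{2n_0}{D}\le\rho:=\frac{16\varepsilon J}{D}.$$
The $\Xi_a$ are independent, so
$$\sum_{a\in\mathcal C}\mathsf I(w;Y_a|\Gamma_a)\le\sum_{a\in\mathcal C}\mathsf I(w;\Xi_a)\le\mathsf I\big(w;(\Xi_a)_{a\in\mathcal C}\big)\le M .$$
Moreover, $a^*$ is independent of the tables and of $w$. By Pinsker's and Jensen's inequalities, replacing $\theta$ by an independent uniform vector changes the law of $(a^*,\theta,w)$ by at most
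$$\varepsilon+\sqrt{\frac{\rho M}{2|\mathcal C|}}\le\varepsilon+\sqrt{\frac{8\varepsilon M}{ND}}\le2\varepsilon .$$
The resulting law is a product law. This proves the claim.

*Step 4: The marked arm is rarely pulled.* Let $n$ be the number of pulls of $a^*$ in phase $j$. Start that phase from $(a^*,\theta,w)\sim\Pi$, with fresh outcomes. Let $\mathbb Q_1$ be the law of this triple and the ensuing play. Let $\mathbb Q_0$ be the corresponding law when the outcomes of $a^*$ are uniform.

Only $w$ is carried into the phase, so the true law is within $5\varepsilon$ of $\mathbb Q_1$. Under $\mathbb Q_0$, the play is independent of $a^*$ by the second consequence in Step 3. Hence $\mathbb E_0n\le\mu/|\mathcal C|$. The chain rule gives
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)=-\tfrac12\ln(1-\eta^2)\,\mathbb E_0n\le\frac{\eta^2\mu}{|\mathcal C|}\le\varepsilon^2 .$$
The true law can therefore be coupled with $\mathbb Q_0$ so that they differ with probability at most $6\varepsilon$. Since $n\le\nu$, Cauchy-Schwarz and (17) yield
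$$\mathbb En\le\frac{\mu}{|\mathcal C|}+\sqrt{12\varepsilon}\,\mu\le\frac{\mu}{56}.\tag{18}$$
This bound also holds after averaging over the parameters on which we conditioned.

*Step 5: The regret.* Let $\kappa$ be the maximum of $|\langle\theta_i,\theta_j\rangle|/D$ over all cohorts and all $i\ne j$, with $\kappa=0$ if $J=1$. There are at most $9L^5$ such pairs. The sub-Gaussian maximal inequality gives
$$\mathbb E\kappa\le\sqrt{2\ln(18L^5)/D}\le1/8 .$$

In phase $j$, the mean change of height in a round is $\eta$ for $a_j$, at most $\eta\kappa$ for another marked arm, and zero for an unmarked arm. Choosing an expired group lowers the height. There are at most $7LJT$ gates. By (18), the expected sum of the final heights is at most
$$K\bar z+\eta\Big(\frac{KT}{8}+7LJT\cdot\frac{\mu}{56}\Big)=K\bar z+\tfrac58\eta KT .$$
Comparing with (16), the average regret is at least
$$\frac{\eta KT}{8Z}=\frac{\eta KL}{56}=\frac{\varepsilon}{112}JL^{3/2}\sqrt{NK}.\qquad■$$

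*Proof of Proposition 3:* Take $L=\lfloor\sqrt{(H-2)/3}\rfloor$, so that $H\le14L^2$. Replace $J$ by $\min\{J,L\}$, which loses a factor of at most four. Pad the horizon to $H$ with states that have a single action. Set
$$D=\Big\lfloor\frac{d}{120L^3J^2}\Big\rfloor,\qquad N=JD .$$

Hubs and relays account for $18L^3J(N+2DJ)=54L^3J^2D$ triples. Gates account for at most $14L^3J^2$. The remaining states account for at most $3H+J+7L+1\le51L^2$. The total is at most $d$.

For large $C$, the assumption $d\ge CH^4$ gives the first two conditions in (15). Next, $L^3ND^2=L^3JD^3\le d^3\le K$. Finally,
$$ND\ge\frac{d^2}{240^2L^6J^3}\ge\frac{d^2}{240^2H^5},$$
which gives the last condition for small $c$. By Lemma 4, some game in the family has regret at least $c\sqrt{J\cdot L^3J^2DK}\ge c\sqrt{JdK}$. ■

## Appendix E: Proof of Theorem 1 and Corollary 1

For the first line of Theorem 1, combine Proposition 1 with Proposition 3 for $J=\lfloor\sqrt H\rfloor$. The additive term is absorbed because $d^2\le\sqrt{dK}$.

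The upper bound in the second line is Proposition 2. For its lower bound, take $\lfloor d/2\rfloor$ initial actions, each leading at random to a winning or a losing path. This is a Bernoulli bandit with at most $d$ triples. Every learner has regret $\Omega(\sqrt{nK})$ on some Bernoulli bandit with $2\le n\le K$ arms [12].

Part 1 of Corollary 1 follows by dividing the rewards by $H$ and using $d\le HSAB$.

For part 2, let $\Lambda=\lceil\log_2S\rceil$. Use the game of Section IV.A with
$$J=L=\big\lfloor\sqrt{H/(10\Lambda)}\big\rfloor,\qquad D=\lfloor S/(40L^3)\rfloor,\qquad N=ALD .$$
Replace each choice at the initial state, a gate or a relay by a deterministic binary tree of depth $\Lambda$. At a hub, use such a tree to choose among $LD$ states, each with $A$ arms. Pad short branches so that no level of a tree has more nodes than the tree has leaves. Fill the action sets with duplicate actions.

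A round now takes at most $4\Lambda$ steps, so the start and all rounds take at most $5L^2\Lambda\le H/2$ steps. Each step has at most $40L^3D\le S$ states. In each of the remaining steps, of which there are at least $H/2$, keep the final height $z$ and pay $z/Z$.

A learner for the expanded game gives a learner for the original game with the same memory, since the added transitions are deterministic and can be simulated within an episode. Rewards and the value are multiplied by the same factor, which is at least $H/2$. The hypotheses of part 2 imply (15), because $L^3ND^2\le AS^3$ and $ND\ge cAS^2/L^5$. Lemma 4 gives regret at least
$$cHL^{5/2}\sqrt{ALDK}\ge cHL^{3/2}\sqrt{SAK}\ge\frac{cH^{7/4}\sqrt{SAK}}{(\log S)^{3/4}}.\qquad■$$
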